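# THE GAP FUNCTION VERSUS THE VALUE FUNCTION AS AN EXACT PENALTY FOR BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bilevel programming problem with a convex lower level can be penalized by means of either the value function or the gap function of the lower level problem. Ye and Zhu observed that the second penalty is exact whenever the first is, but not conversely. We show that the difference is governed by the shape of the follower's compact convex feasible set $Y$. The leader's objective is assumed locally Lipschitz, and so is the gradient of the follower's objective.

At solutions where this gradient is nonzero, the converse holds for all problems over $Y$ if and only if $Y$ is strongly convex. For every other $Y$ we find the best substitute for it. If $Y$ and the data are semialgebraic, the converse holds at such solutions, for every problem and almost every linear perturbation of the follower's objective, if and only if $Y$ is strictly convex. In the same setting, the gap function is exact at all local solutions, for every problem and almost every perturbation, if and only if $Y$ is a polytope. No strict complementarity, second order condition or error bound is assumed.

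**Key words:** bilevel programming problem, partial calmness, exact penalty, gap function, strongly convex set, polytope

## 1 Introduction

Consider a leader who selects $x\in X\subset R^n$ and a follower who then selects $y\in Y(x)\subset R^m$. With the cooperative rule for breaking ties, the leader's problem is

$$
\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\ \text{minimizes } f(x,\cdot)\text{ over }Y(x).
$$

We write $z=(x,y)$ and $\Gamma=\{(x,y):x\in X,\ y\in Y(x)\}$. The following assumptions are in force throughout.

**(A1)** $\Gamma$ is nonempty and compact, and $Y(x)$ is nonempty and convex for each $x\in X$.

**(A2)** $F:R^{n+m}\to R$ is locally Lipschitz. The function $f:R^{n+m}\to R$ is $C^1$ and convex in $y$, and $\nabla_yf$ is locally Lipschitz.

If $Y(x)=Y$ for all $x$, we speak of a *problem over $Y$*.

The follower's optimality can be measured through the value function $V(x)=\min_{Y(x)}f(x,\cdot)$ or through Hearn's gap function [6]:

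$$
W(x,y)=f(x,y)-V(x),\qquad G(x,y)=\max_{y'\in Y(x)}\langle\nabla_yf(x,y),y-y'\rangle .
$$

On $\Gamma$ we have $0\le W\le G$, and both functions vanish exactly at the feasible points of BLPP. A function $\theta\ge0$ on $\Gamma$ that vanishes at the feasible points is called *exact* at a feasible point $\bar z$ if, for some $M>0$, the point $\bar z$ is a local minimizer of $F+M\theta$ over $\Gamma$. Exactness of $W$ is the partial calmness condition of Ye and Zhu [19, Proposition 4.2].

In their concluding section, Ye and Zhu note that exactness of $W$ implies exactness of $G$ and that the converse is false. It is natural to ask for which feasible sets the converse is true, and how much the gap function gains on the others. To our knowledge this has not been studied. We obtain three characterizations. In the last two, $Y$ and the problems are semialgebraic, and "generically" means after adding $\langle c,y\rangle$ to $f$, for almost every $c\in R^m$.

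1. Exactness of $G$ implies exactness of $W$ at points where $\nabla_yf\ne0$, for every problem over $Y$, if and only if $Y$ is **strongly convex** (Corollary 3.1). For other sets, Theorem 3.1 determines the functions of $W$ that inherit exactness from $G$.
2. The same implication holds generically, for every problem over $Y$, if and only if $Y$ is **strictly convex** (Theorems 4.1 and 4.2).
3. $G$ is generically exact at all local solutions, for every problem over $Y$, if and only if $Y$ is a **polytope** (Theorems 5.1 and 5.2).

The closest earlier result is that of Marcotte and Zhu [13], who proved exactness of $G$ under a stability condition on the lower level that yields an error bound. Ye, Zhu and Zhu [20] developed the error bound approach, including a bound in terms of $\sqrt G$. The recent paper [21] studies the penalty parameters needed for local solutions. Error bounds cannot give the third result above, since the linear error bound for $G$ may fail at the solution for all small $c$ (Example 6.2).

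For smooth programs with complementarity constraints, the product penalty is exact under strong stationarity and a second order sufficient condition [1, 15], and the corresponding linear independence condition is generic [17]. Theorem 5.1 perturbs only the follower's linear cost. It allows nonsmooth $F$, nonisolated solutions, degenerate polytopes and any compact semialgebraic $X$.

For $W$, Henrion and Surowiec [7] showed how restrictive calmness is in the convex case. Ke, Yao, Ye and Zhang [9] proved generic partial calmness, for a scalar leader, of a different program in which the follower's stationarity conditions are kept as constraints.

## 2 Convex and semialgebraic background

Let $Y\subset R^m$ be nonempty, compact and convex, with normal cones $N_Y(y)$ and support function $\sigma(v)=\max_{y\in Y}\langle v,y\rangle$. The set $Y$ is *strictly convex* if its boundary contains no segment. It is *strongly convex* with radius $R>0$ if

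$$
|y'-y|^2\le 2R\langle v,y-y'\rangle\qquad\text{for all } y,y'\in Y,\ v\in N_Y(y),\ |v|=1 .\tag{1}
$$

Equivalently, $Y$ is an intersection of balls of radius $R$ (Vial [18]).

Put $\Delta_h\sigma(v)=\sigma(v+h)+\sigma(v-h)-2\sigma(v)$ and

$$
\rho_Y(t)=\max\{\Delta_h\sigma(v):|v|=1,\ |h|\le t\}.
$$

This nondecreasing function is the modulus of smoothness of $\sigma$. The next proposition adapts classical facts about norms (Lindenstrauss [12], Figiel [5]).

**Proposition 2.1**

(a) *If $y,y'\in Y$, $0\neq v\in N_Y(y)$ and $t\ge0$, then $t|y'-y|\le\langle v,y-y'\rangle+|v|\rho_Y(t/|v|)$.*

(b) *For each $t>0$ there are $y,y'\in Y$, a unit vector $v\in N_Y(y)$ and $|h|\le t$ such that $\langle v+h,y'-y\rangle\ge\rho_Y(t)/2$.*

(c) *If $0<s\le t\le1/2$, then $\rho_Y(t)\le5(t/s)^2\rho_Y(s)$. If $m\ge2$ and $Y$ is not a point, then $s^2=O(\rho_Y(s))$ as $s\downarrow0$.*

(d) *Inequality (1) implies $\rho_Y(t)\le Rt^2$. Conversely, if $\rho_Y(t)=O(t^2)$ as $t\downarrow0$, then $Y$ is strongly convex.*

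**Proof.** (a) By scaling we may take $|v|=1$. For $|h|\le t$ we have $\sigma(v+h)\ge\langle v+h,y'\rangle$, $\sigma(v-h)\ge\langle v-h,y\rangle$ and $\sigma(v)=\langle v,y\rangle$. Hence $\rho_Y(t)\ge\langle v+h,y'-y\rangle$. Now maximize over $h$.

(b) Take $v,h$ attaining $\rho_Y(t)$, and $y\in Y$ with $\sigma(v)=\langle v,y\rangle$. The two numbers $\sigma(v\pm h)-\langle v\pm h,y\rangle$ have sum $\rho_Y(t)$, so one of them is at least $\rho_Y(t)/2$.

(c) The function $\lambda\mapsto\Delta_{\lambda k}\sigma(w)$ is convex and vanishes at $0$. Together with the homogeneity of $\sigma$, this gives $\Delta_k\sigma(w)\le\frac12\rho_Y(2|k|)$ for $|w|\ge1/2$. Let $N=\lceil2t/s\rceil\le3t/s$. For $|v|=1$ and $|h|\le t$,

$$
\Delta_h\sigma(v)=\sum_{|j|<N}(N-|j|)\,\Delta_{h/N}\sigma(v+jh/N)\le\tfrac12N^2\rho_Y(s).
$$

This proves the first assertion. The second follows from it if $\rho_Y(1/2)>0$. If $\rho_Y(1/2)=0$, then by (a) the maximizer of $\langle v,\cdot\rangle$ over $Y$ is unique and locally constant in the unit vector $v$. For $m\ge2$ the unit sphere is connected, so $Y$ is a point.

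(d) Under (1), part (b) gives $\rho_Y(t)/2\le\max_{r\ge0}\{tr-r^2/(2R)\}=Rt^2/2$. Conversely, (b) gives $\rho_Y(t)\le2t\,\mathrm{diam}\,Y$, so the hypothesis yields $C>0$ with $\rho_Y(t)\le Ct^2$ for all $t$. Apply (a) with $t=|y'-y|/(2C)$. ■

A problem is *semialgebraic* if $\Gamma$, $F$ and $f$ are semialgebraic. We use the following known facts.

**Proposition 2.2**

(a) [2] *Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic. A semialgebraic subset of $R^m$ has finitely many connected components, and its boundary has measure zero. If the set itself has measure zero, it lies in the zero set of a nonzero polynomial.*

(b) [2] *A semialgebraic map on $R^m$ is $C^2$ on an open semialgebraic set whose complement has measure zero.*

(c) [8] *For each matrix $D$ there is $\kappa>0$ such that $\mathrm{dist}(y,\{y':Dy'\le q\})\le\kappa|(Dy-q)_+|$ for all $y$ and all $q$ for which this set is nonempty.*

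(d) [16, Section 2.2] *Suppose a continuous map on $R^m$ agrees at each point with one of finitely many affine maps. Then $R^m$ is a finite union of polyhedra on each of which the map is affine.*

## 3 Comparison of the two penalty functions

In this section we find the best converse that holds for all problems over a given set. We begin with an estimate of the kind used to analyze the conditional gradient method on curved sets [10, 11].

Choose $r>0$ such that all sets $Y(x)$ lie in the ball $|y|\le r$. Let $L>0$ be a Lipschitz constant for all the maps $\nabla_yf(x,\cdot)$, $x\in X$, on the ball $|y|\le3r$.

**Proposition 3.1** *Let $z=(x,y)\in\Gamma$ and let $y^*$ minimize $f(x,\cdot)$ over $Y(x)$. Put $p=\nabla_yf(x,y)$ and $p^*=\nabla_yf(x,y^*)$. Then $|p-p^*|^2\le2LW(z)$. If $p^*\ne0$, then*

$$
G(z)\le2W(z)+2|p^*|\,\rho_{Y(x)}\!\left(\sqrt{2LW(z)}\,/\,|p^*|\right).\tag{2}
$$

**Proof.** The function $e(\eta)=f(x,\eta)-f(x,y^*)-\langle p^*,\eta-y^*\rangle$ is nonnegative on $R^m$. We have $W(z)=e(y)+\langle p^*,y-y^*\rangle$, and the last term is also nonnegative. Put $t=|p-p^*|$, so that $t/L\le2r$. Then

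$$
0\le e\big(y-(p-p^*)/L\big)\le e(y)-t^2/(2L),
$$

which proves the first assertion.

For $y'\in Y(x)$,

$$
\langle p,y-y'\rangle\le\langle p^*,y-y^*\rangle-\langle p^*,y'-y^*\rangle+t|y-y^*|+t|y'-y^*| .
$$

Apply Proposition 2.1(a) to the last two terms, with the normal vector $-p^*$ at $y^*$. The right hand side is then at most $2\langle p^*,y-y^*\rangle+2|p^*|\rho_{Y(x)}(t/|p^*|)$, and (2) follows. ■

The next theorem shows that (2) accounts for all the exactness that can be transferred from $G$ to $W$.

**Theorem 3.1** *Let $m\ge2$, and let $Y\subset R^m$ be a compact convex set with more than one point. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(0)=0$. The following are equivalent.*

(i) *For every problem over $Y$ and every feasible $\bar z$ with $\nabla_yf(\bar z)\ne0$, exactness of $G$ at $\bar z$ implies exactness of $\varphi(W)$ at $\bar z$.*

(ii) $\rho_Y(\sqrt u)=O(\varphi(u))$ *as* $u\downarrow0$.

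*If (ii) fails, then (i) fails for a problem with $X=[-1,1]$, $C^\infty$ objectives and $\nabla^2_{yy}f=I$.*

**Proof.** Assume (ii) and put $a=|\nabla_yf(\bar z)|$. By the first assertion of Proposition 3.1, there is $u_0>0$ such that $a/2\le|p^*|\le2a$ whenever $z$ is near $\bar z$ and $W(z)\le u_0$. After reducing $u_0$, inequality (2), Proposition 2.1(c) and (ii) give, for these $z$,

$$
G(z)\le C\rho_Y\big(\sqrt{W(z)}\big)\le C'\varphi(W(z)).
$$

If $W(z)>u_0$, then $\varphi(W(z))\ge\varphi(u_0)>0$, while $G$ is bounded on $\Gamma$. Thus $G\le C''\varphi(W)$ near $\bar z$, and (i) follows.

Now suppose that (ii) fails.

*Step 1.* Choose $u_j\downarrow0$ with $\delta_j:=\varphi(u_j)/\rho_Y(\sqrt{u_j})\to0$. Choose $\varepsilon_j>0$ with $\varepsilon_j\to0$ and $\delta_j/\varepsilon_j\to0$. Let $y_j,y_j',v_j,h_j$ be given by Proposition 2.1(b) for $t=\sqrt{u_j}$, and put $w_j=y_j+v_j+h_j$.

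Passing to a subsequence, we may assume that $y_j\to\bar y$, that $v_j\to\bar v\in N_Y(\bar y)$, and that

$$
\varepsilon_j\le2^{-j^2},\qquad|w_j-\bar w|\le2^{-j^2},\qquad\text{where }\bar w=\bar y+\bar v .
$$

Take a $C^\infty$ function $\chi:R\to[0,1]$ supported in $(3/4,5/4)$ with $\chi(1)=1$. Define

$$
w(x)=\bar w+\sum_{j\ge1}\chi(2^jx)(w_j-\bar w),\qquad f(x,y)=\tfrac12|y-w(x)|^2,
$$

$$
F(x,y)=-\sum_{j\ge1}\varepsilon_j\chi(2^jx)\langle y-w(x),y-y_j'\rangle .
$$

The series converge locally uniformly with all their derivatives. The point $\bar z=(0,\bar y)$ is feasible, $F(\bar z)=0$, and $\nabla_yf(\bar z)=-\bar v\ne0$. At each point at most one term of $F$ is nonzero, and on $\Gamma$ each inner product in $F$ is at most $G(x,y)$. Hence $F+G\ge0$ on $\Gamma$, so $G$ is exact at $\bar z$.

*Step 2.* Let $z_j=(2^{-j},y_j)$, so that $z_j\to\bar z$. For $y\in Y$,

$$
f(2^{-j},y)-f(z_j)=-\langle v_j+h_j,y-y_j\rangle+\tfrac12|y-y_j|^2\ge-\tfrac12|h_j|^2 .
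$$

Thus $W(z_j)\le u_j$. Also $F(z_j)=-\varepsilon_j\langle v_j+h_j,y_j'-y_j\rangle$. For every $M$ and all large $j$, it follows that

$$
F(z_j)+M\varphi(W(z_j))\le\rho_Y(\sqrt{u_j})\,(M\delta_j-\varepsilon_j/2)<0 .
$$

Therefore $\varphi(W)$ is not exact at $\bar z$. ■

**Corollary 3.1** *Suppose the sets $Y(x)$ are strongly convex with a common radius. Then $G$ and $W$ are exact at the same feasible points with $\nabla_yf\ne0$. If a compact convex set $Y$ is not strongly convex, this conclusion fails for some problem over $Y$ with $C^\infty$ objectives.*

**Proof.** By Proposition 2.1(d), inequality (2) gives $G\le(2+4LR/|p^*|)W$. As in the first part of the preceding proof, $G\le CW$ near the point in question. A set that is not strongly convex has $m\ge2$ and more than one point. The second assertion therefore follows from Theorem 3.1 with $\varphi(u)=u$ and Proposition 2.1(d). ■

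**Remark 3.1** For the unit ball of the $\ell^k$ norm, with $2\le k<\infty$ and $m\ge2$, the modulus $\rho_Y(t)$ has order $t^{k/(k-1)}$ [12]. Hence $W^\alpha$ inherits exactness from $G$, in the sense of (i), precisely when $0<\alpha\le k/(2k-2)$. If the boundary of $Y$ contains a segment, then $\rho_Y(t)$ has order $t$ and the largest exponent is $1/2$.

**Remark 3.2** The condition $\nabla_yf\ne0$ cannot be omitted. Let $Y$ be the unit ball, $f=|y|^2/2$ and $F=y_1$. Then $G=|y|+|y|^2$ is exact at the origin and $W=|y|^2/2$ is not.

## 4 Generic equivalence over strictly convex sets

We now ask whether the gap function keeps its advantage when the follower's costs are perturbed. Let BLPP$_c$ be the problem with follower's objective $f(x,y)+\langle c,y\rangle$. Its penalty functions are $W_c$ and $G_c$, and we put $p_c=\nabla_yf+c$. Its optimal value is the finite number

$$
\Phi(c)=\inf\{F(z):z\in\Gamma,\ G_c(z)=0\}.
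$$

A statement holds for *generic* $c$ if it holds outside a set of measure zero. In Theorems 4.1 and 5.1 the exceptional sets are semialgebraic, so each lies in the zero set of a nonzero polynomial. Deducing exactness from the generic regularity of an optimal value function goes back to Clarke [4, Section 6.4]. For linear perturbations of semialgebraic convex programs, see [3].

To treat all local solutions at once, let $\mathcal F$ be the countable family of functions $F+N\,\mathrm{dist}(\cdot,B)$. Here $N$ is a nonnegative integer and $B$ is a closed ball with rational center and radius. These functions are locally Lipschitz, and they are semialgebraic if $F$ is.

**Proposition 4.1** *Let $\bar z$ be a local minimizer of $F+\theta$ over $Z\subset\Gamma$, where $\theta\ge0$ and $\theta(\bar z)=0$. Then there is $\tilde F\in\mathcal F$, equal to $F$ near $\bar z$, such that $\bar z$ is a global minimizer of $\tilde F+\theta$ over $Z$.*

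**Proof.** Suppose $\bar z$ is a minimizer among the points of $Z$ within distance $\delta$ of it. Choose $B$ containing $\bar z$ in its interior and lying within distance $\delta/2$ of $\bar z$. Then choose $N$ with $N\delta/2\ge\max_\Gamma F-\min_\Gamma F$. ■

Call a feasible point $(x,y)$ of BLPP$_c$ *exposed* if $y$ is the only minimizer of $\langle p_c(x,y),\cdot\rangle$ over $Y(x)$.

**Theorem 4.1** *Let the problem be semialgebraic. For generic $c$, the functions $G_c$ and $W_c$ are exact at the same exposed points. In particular, if each $Y(x)$ is strictly convex, they are exact at the same feasible points with $p_c\ne0$.*

**Proof.** Fix $\tilde F\in\mathcal F$ and a positive integer $M$, and put

$$
\Psi(c)=\inf_\Gamma\,(\tilde F+MG_c).
$$

Let $E$ be the set of $c$ for which this infimum is attained at an exposed point. Both $\Psi$ and $E$ are semialgebraic. Discard the boundary of $E$ and the points near which $\Psi$ is not $C^1$. Doing this for all pairs $(\tilde F,M)$ discards a set of measure zero.

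Let $c$ be a remaining point, and let $G_c$ be exact at an exposed point $\bar z$. By Proposition 4.1 there is a pair $(\tilde F,M)$ such that $\tilde F=F$ near $\bar z$ and $\Psi(c)=F(\bar z)$. In particular $c\in E$. Hence there is an open ball $U\subset E$, with center $c$ and radius $\delta$, on which $\Psi$ is $C^1$.

*Step 1.* We show that $\Psi$ is constant on $U$. Let $c'\in U$, and let $z=(x,y)$ be an exposed point of BLPP$_{c'}$ attaining $\Psi(c')$. Let $y_h$ minimize $\langle p_{c'}(z)+h,\cdot\rangle$ over $Y(x)$. By compactness and uniqueness, $y_h\to y$ as $h\to0$. Therefore

$$
\Psi(c'+h)-\Psi(c')\le MG_{c'+h}(z)\le M\langle h,y-y_h\rangle=o(|h|).
$$

It follows that $\nabla\Psi(c')=0$.

*Step 2.* Let $L_0>0$ be a Lipschitz constant of $\tilde F$ on a neighborhood of $\Gamma$, and put $t=\delta/(2L_0)$. Given $(x,y)\in\Gamma$, let $y'$ minimize

$$
f(x,\cdot)+\langle c,\cdot\rangle+t\tilde F(x,\cdot)
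$$

over $Y(x)$. Adding a multiple of the leader's objective to the follower's is a device of Molodtsov [14]. Comparing $y'$ with $y$ gives

$$
\tilde F(x,y')\le\tilde F(x,y)+W_c(x,y)/t .
$$

By the necessary condition for minimizing a Lipschitz function over a convex set [4, Sections 2.3 and 2.4], there is $\xi$ with $|\xi|\le L_0$ such that $-p_c(x,y')-t\xi\in N_{Y(x)}(y')$. That is, $G_{c+t\xi}(x,y')=0$. Since $c+t\xi\in U$, Step 1 gives

$$
\tilde F(x,y')\ge\Psi(c+t\xi)=\Psi(c)=F(\bar z).
$$

Thus $\tilde F+W_c/t\ge F(\bar z)$ on $\Gamma$, and $W_c$ is exact at $\bar z$. The opposite implication follows from $W_c\le G_c$. ■

**Theorem 4.2** *Let $Y$ be compact and convex but not strictly convex. There is a problem over $Y$, with $X$ and $F$ semialgebraic and $f$ quadratic and strongly convex in $y$, that has the following property. For every small $c$, BLPP$_c$ has a local solution with $p_c\ne0$ at which $G_c$ is exact, but $W_c^\alpha$ is not exact for any $\alpha>1/2$.*

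**Proof.** After a translation, the boundary of $Y$ contains a segment $[-\ell e,\ell e]$ with $|e|=1$ and $\ell>0$. Take a unit vector $v\in N_Y(0)$, and note that $\langle v,e\rangle=0$. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put

$$
X=\{x\in e^\perp:|x|\le1\},\qquad f=\tfrac12|y|^2+\langle x-v,y\rangle,\qquad F=\langle e,y\rangle+\tfrac4\ell|\Pi y| .
$$

For $|c|<\min\{1,\ell/2\}$, let $\gamma=\langle e,c\rangle$ and $\bar z=(\bar x,\bar y)=(-\Pi c,-\gamma e)$. Then $p_c(\bar z)=-v$, so $\bar z$ is feasible.

For $z\in\Gamma$ near $\bar z$, the number $\tau=\langle e,y\rangle$ satisfies $|\tau|<\ell/2$, and $|p_c(z)|\le2$. Taking $y'=(\tau+\ell/2)e$ in the definition of $G_c$ gives

$$
G_c(z)\ge-2|\Pi y|-\tfrac\ell2(\tau+\gamma).
$$

Hence $F(z)+\frac2\ell G_c(z)\ge-\gamma=F(\bar z)$. So $\bar z$ is a local solution and $G_c$ is exact there. On the other hand, at $(\bar x,\bar y-se)$ with $s>0$ small, we have $F=F(\bar z)-s$ and $W_c=s^2/2$. ■

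## 5 Generic exactness of the gap function

### 5.1 Polyhedral constraints

By Theorem 4.1, the gap function can generically gain only at solutions that are not exposed. For polyhedral constraints with a fixed matrix, it is generically exact at every local solution.

**Theorem 5.1** *Let the problem be semialgebraic, with $Y(x)=\{y:Dy\le q(x)\}$ for a fixed matrix $D$ and a continuous semialgebraic map $q$ on $X$. For generic $c$, the function $G_c$ is exact at every local solution of BLPP$_c$. Moreover, for such $c$ and all large $M$, the global minimizers of $F+MG_c$ over $\Gamma$ are the global solutions of BLPP$_c$.*

**Proof.** By Proposition 4.1, with $Z$ the feasible set and $\theta=0$, every local solution is a global solution for some $\tilde F\in\mathcal F$ that agrees with $F$ near it. Since $\mathcal F$ is countable, it suffices to prove the first assertion for global solutions.

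*Step 1.* For a feasible point $z=(x,y)$ of BLPP$_c$, let $I(z)$ index the active rows of $Dy\le q(x)$. Put

$$
T(z)=\{d:D_id\le0\text{ for }i\in I(z)\},\qquad K_c(z)=\{d\in T(z):\langle p_c(z),d\rangle=0\}.
$$

Since $\langle p_c(z),\cdot\rangle\ge0$ on $T(z)$, the critical cone $K_c(z)$ is a face of $T(z)$. Hence only finitely many critical cones occur. For each such cone $K$, let $E_K$ be the semialgebraic set of $c$ for which some global solution has critical cone $K$. Discard the boundaries of the sets $E_K$ and the points near which $\Phi$ is not $C^1$.

Fix a remaining $c$ and any global solution $\bar z$. Put $\bar p=p_c(\bar z)$ and $K=K_c(\bar z)$. There are an open ball $U\subset E_K$ centered at $c$ and a constant $b$ such that $\Phi$ is $C^1$ on $U$ with $|\nabla\Phi|\le b$.

*Step 2.* We show that

$$
-\nabla\Phi(c')\in K\qquad\text{for all }c'\in U.\tag{3}
$$

Let $z'$ be a global solution of BLPP$_{c'}$ with critical cone $K$, and put $p'=p_{c'}(z')$. Let $T^*$ be the cone of vectors having nonnegative inner product with all of $T(z')$. If $p'+h\in T^*$, then $z'$ is feasible for BLPP$_{c'+h}$, so $\Phi(c'+h)\le\Phi(c')$.

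This applies to $h=\varepsilon\eta$ with $\eta\in T^*$, and to $h=\pm\varepsilon p'$, for $0<\varepsilon<1$. Letting $\varepsilon\downarrow0$, we find that $-\nabla\Phi(c')$ belongs to $T^{**}=T(z')$ and is orthogonal to $p'$. This is (3).

*Step 3.* Let $z=(x,y)\in\Gamma$ be near $\bar z$. Let $\hat y$ be the point nearest to $y$ among the minimizers of $\langle\bar p,\cdot\rangle$ over $Y(x)$, and put $\hat z=(x,\hat y)$. Apply Proposition 2.2(c) to $D$ with the extra row $\bar p^{\top}$. With $\kappa$ independent of $z$,

$$
|y-\hat y|\le\kappa\langle\bar p,y-\hat y\rangle\le\kappa G_c(z)+\kappa|\bar p-p_c(z)|\,|y-\hat y| .
$$

For $z$ close enough to $\bar z$ we conclude that

$$
|y-\hat y|\le2\kappa G_c(z).\tag{4}
$$

Since $F$ is bounded on $\Gamma$, in proving exactness we need only consider points with $G_c(z)\le\delta$, for any fixed $\delta>0$. If $\delta$ is small and $z$ is near $\bar z$, then by (4) the vector $h=\bar p-p_c(\hat z)$ satisfies $c+h\in U$.

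Now $p_{c+h}(\hat z)=\bar p$, so $\hat z$ is feasible for BLPP$_{c+h}$. By the mean value theorem and (3), there is $\beta\in K$ with $|\beta|\le b$ such that

$$
F(\hat z)\ge\Phi(c+h)=\Phi(c)-\langle\beta,h\rangle=F(\bar z)+\langle\beta,p_c(\hat z)\rangle .\tag{5}
$$

The last equality uses $\langle\beta,\bar p\rangle=0$.

We have $D_i\beta\le0$ for $i\in I(\bar z)$, and the slacks of the other rows are bounded away from zero near $\bar z$. Hence there is $t>0$, independent of $z$ and $\beta$, with $y+t\beta\in Y(x)$. Consequently

$$
\langle\beta,p_c(z)\rangle\ge-G_c(z)/t.\tag{6}
$$

Let $L_1$ be a Lipschitz constant of $F$ and $p_c$ on $\Gamma$. Combining (4), (5) and (6) gives

$$
F(z)\ge F(\bar z)-\big[\,2\kappa L_1(1+b)+1/t\,\big]G_c(z).
$$

Thus $G_c$ is exact at $\bar z$.

*Step 4.* By Proposition 2.2(c), the map $Y(\cdot)$ is continuous on $X$, so $G_c$ is continuous on $\Gamma$. The set of global solutions is therefore nonempty and compact. Cover it by finitely many relatively open subsets of $\Gamma$ on which $F+MG_c\ge\Phi(c)$, with a common $M$.

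The uncovered points of $\Gamma$ with $F\le\Phi(c)$ form a compact set on which $G_c>0$. After increasing $M$, we have $F+MG_c\ge\Phi(c)$ on all of $\Gamma$. For any larger parameter, equality holds exactly at the global solutions. ■

**Remark 5.1** The proof does not use that $\nabla_yf$ is a gradient, or that it is monotone. It applies to any locally Lipschitz semialgebraic map in its place, with feasibility defined by $G_c=0$. This covers lower level variational inequalities of the kind considered in [13, 20], for data and constraints as in the theorem.

### 5.2 Other feasible sets

**Theorem 5.2** *Let $Y$ be a nonempty compact convex semialgebraic set that is not a polytope. Let $X$ be a single point and $f=|y|^2/2$. There are a linear objective $F=\langle b,y\rangle$ and a nonempty open set of $c$ for which $G_c^\alpha$ is not exact at the solution of BLPP$_c$ for any $\alpha>1/2$.*

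**Proof.** Let $P$ be the projection onto $Y$. The solution of BLPP$_c$ is $P(w)$, where $w=-c$. The map $P$ is semialgebraic and nonexpansive, and it is the gradient of the convex function

$$
\psi(w)=\max_{y\in Y}\{\langle w,y\rangle-\tfrac12|y|^2\}.
$$

Hence $P$ is $C^2$ on an open dense semialgebraic set $\Omega$. On $\Omega$ its Jacobian $A=A(w)$ is symmetric, with eigenvalues in $[0,1]$.

*Step 1.* We show that $A^2\ne A$ somewhere in $\Omega$. Suppose not, and let $S$ be the third derivative of $\psi$, a symmetric trilinear form. Differentiating $A^2=A$ gives

$$
S(Av_1,v_2,v_3)+S(v_1,Av_2,v_3)=S(v_1,v_2,v_3).
$$

If $v_1$ and $v_2$ are eigenvectors with the same eigenvalue $\lambda\in\{0,1\}$, this reads $(2\lambda-1)S(v_1,v_2,v_3)=0$. Among any three eigenvectors two share an eigenvalue, so $S=0$ by symmetry.

Thus $P$ is affine on each of the finitely many components of $\Omega$. By continuity and Proposition 2.2(d), $Y=P(R^m)$ is a finite union of polyhedra. Being compact and convex, it is a polytope, which is a contradiction.

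*Step 2.* The matrix $A-A^2$ is positive semidefinite. By Step 1 there are a vector $b$ and a nonempty open set of $w\in\Omega$ on which $\langle b,(A-A^2)b\rangle>0$. Fix such a $w$, and for small $s>0$ put

$$
w_s=w-s(I-A)b,\qquad w_s'=w+sAb,\qquad y_s=P(w_s).
$$

Then $y_s=P(w)-s(A-A^2)b+O(s^2)$, so

$$
F(y_s)=F(P(w))-s\langle b,(A-A^2)b\rangle+O(s^2).\tag{7}
$$

Write $Q(\omega)=\omega-P(\omega)$, which belongs to $N_Y(P(\omega))$. Since the Jacobian of $Q$ at $w$ is $I-A$,

$$
-p_c(y_s)=w-y_s=Q(w_s')+O(s^2).
$$

The point $P(w_s')$ maximizes $\langle Q(w_s'),\cdot\rangle$ over $Y$, and $\langle Q(w_s),P(w_s')-y_s\rangle\le0$. Therefore

$$
\begin{aligned}
G_c(y_s)&=\langle Q(w_s'),P(w_s')-y_s\rangle+O(s^2)\\
&\le\langle Q(w_s')-Q(w_s),P(w_s')-P(w_s)\rangle+O(s^2)=O(s^2).
\end{aligned}
$$

Comparison with (7) completes the proof. ■

## 6 Illustrative examples

In all three examples $X=[-1,1]$.

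**Example 6.1** Strict convexity alone does not give the converse without a perturbation. Let

$$
Y=\{y\in R^2:y_1^4\le y_2\le2-y_1^4\},\qquad f=y_2+\tfrac12y_1^2,\qquad F=x^4-xy_1 .
$$

The follower always chooses $y=0$. Taking $y'=(-x,x^4)$ in the definition of $G$ gives $F+G\ge y_1^2+y_2\ge0$, so $G$ is exact at the origin.

Along $y=(2x^3,16x^{12})$ we have $F=-x^4$ and $W=2x^6+16x^{12}$. Hence $W^\alpha$ is not exact for $\alpha>2/3$. The value $c=0$ is thus exceptional in Theorem 4.1.

**Example 6.2** Theorem 5.1 does not follow from an error bound. Let $Y=[0,1]$, $f=(y-x)^2/2$ and $F=2y-x$. For $|c|<1$ the solution is $\bar z=(c,0)$, where strict complementarity fails.

With $p=y-x+c$, we have $F-F(\bar z)=y+p$ and $G_c=\max\{py,-p(1-y)\}$. Hence $F+2G_c\ge F(\bar z)$ for $y\le1/2$, so $G_c$ is exact.

However, for small $s>0$ the point $(c,s)$ has $G_c=s^2$ and lies at distance $s/\sqrt2$ from the feasible set. The linear error bound therefore fails for all these $c$. So does partial calmness, since at $(c+s,0)$ we have $F=F(\bar z)-s$ and $W_c=s^2/2$.

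**Example 6.3** The perturbation in Theorem 5.1 is needed. Let $Y=[0,1]$, $f=(y-x^2)^2/2$ and $F=x^2-y$. The origin is a solution. Along $y=2x^2$ we have $F=-x^2$ and $G=2x^4$, so $G$ is not exact there.

## 7 Conclusion and future research

For a convex follower, the advantage of the gap function over the value function comes from flatness of the feasible set. At solutions with nonzero follower's gradient there is no advantage over a strongly convex set. For semialgebraic problems there is generically none at such solutions over a strictly convex set. Among compact convex semialgebraic sets, polytopes are the only ones over which the gap function is generically exact for every semialgebraic problem.

Two questions are left open. The leader's objective in Theorem 4.2 is Lipschitz but not differentiable, and we have not determined whether strict convexity remains necessary when only smooth objectives are admitted. We have also not treated polyhedral constraints whose matrix depends on the leader's decision.
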